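# A non-convergence analysis for Lasso $\ell_1$ reweighting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lasso $\ell_1$ reweighting estimates a sparse signal through a sequence of weighted Lasso problems, whose weights are derivatives of a concave penalty. Successive iterates are known to approach each other, but the existence of a limit has been proved only under further assumptions, such as a Kurdyka–Łojasiewicz inequality. We show that the limit need not exist. For a smooth, strictly concave penalty, the algorithm can fail to converge from the origin and from almost every other starting point. This happens with noise-free measurements of a 7-sparse signal, an arbitrarily small restricted isometry constant, and no stationary points other than global minimizers. Up to homeomorphism, every non-empty compact connected set in Euclidean space occurs as the set of accumulation points. Moreover, a Denjoy–Carleman class of penalties guarantees convergence exactly when it is quasianalytic. Finally, we extend the failure to iterative soft thresholding and general descent methods, and we show that the estimated support can change forever.

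## 1 Introduction

Iterative $\ell_1$ reweighting (IRL1) is a standard way to improve on $\ell_1$ minimization in sparse recovery. A basic question about it is whether concavity and smoothness of the penalty make the iterates converge. This work answers the question in the negative for the Lasso version of the method, and determines which limit sets are possible.

We first recall the Lasso (Section 1.1) and its reweighted version (Section 1.2). We then discuss what is known on convergence (Section 1.3) and state our contribution (Section 1.4).

### 1.1 Compressed sensing and Lasso

In compressed sensing, a vector $\tilde x\in\mathbb R^n$ with $k\ll n$ non-zero entries is estimated from $y=A\tilde x$, where $A\in\mathbb R^{m,n}$. The Lasso [20] does so by minimizing $\frac12\|y-Ax\|_2^2+\lambda\|x\|_1$. Its usual guarantees ask for a small restricted isometry constant or, for support recovery, for the irrepresentable condition [23].

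### 1.2 Concave penalties and reweighting

The $\ell_1$ norm shrinks large entries. To reduce this bias, $|x_i|$ is replaced by $g(|x_i|)$, with $g$ concave and increasing. Common choices are $\log(|x_i|+\epsilon)$, the power $(|x_i|+\epsilon)^q$ with $0<q<1$, and the minimax concave penalty (MCP, [22]). IRL1 [7] linearizes $g$ at the current estimate, solves the resulting weighted $\ell_1$ problem, and repeats.

### 1.3 Previous work on the convergence problem

Fosson [11] interpreted Lasso IRL1 as alternating minimization of a biconvex functional. Using [12], she deduced *numerical convergence*, $\|x(t+1)-x(t)\|_2\to0$, for strictly concave penalties. The accumulation points of a bounded run therefore form a *continuum*, i.e., a non-empty compact connected set. Whether this set is a single point is not decided in [11].

Convergence of the whole sequence has been proved for several IRL1 schemes under a Kurdyka–Łojasiewicz (KL) inequality [2, 16, 21], and for general descent methods in [3]. This covers the common penalties. It does not tell whether such an assumption is needed for least squares with a separable concave penalty.

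For general smooth functions, descent can fail to converge along a winding valley [9, 17, 1]. Alternating minimization can fail even for smooth convex functions [6]. These examples rely on the freedom to design a function of two variables. In Lasso IRL1 the variables interact only through a convex quadratic form, and only one function of one variable is free. The closest negative result with this structure that we know of is infinite-dimensional and concerns semilinear heat equations [18]. The same structure appears in symmetric Hopfield networks, where convergence theorems use conditions on the equilibria, generic parameters, or analyticity [8, 15, 10].

### 1.4 Contribution

We prove that every continuum arises as the accumulation set of Lasso IRL1, for almost every initialization (Theorem 1). Thus the description that follows from [11] is the best possible. We also find the exact regularity, among Denjoy–Carleman classes, at which convergence is restored (Theorem 2). Both results are in Section 2.

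Section 3 treats iterative soft thresholding (IST) and other descent methods, the oscillation of the support, perturbations of the common penalties, and Hopfield networks.

## 2 Problem statement and theoretical analysis

Let $\mathbb R_+=[0,\infty)$ and $\|\cdot\|=\|\cdot\|_2$. We call $g$ *admissible* if it is $C^\infty$ on an open interval containing $\mathbb R_+$, $g(0)=0$, and $g'>0$, $g''<0$ on $\mathbb R_+$. For $\lambda>0$, we consider
$$J(x)=\tfrac12\|y-Ax\|^2+\lambda\sum_{i=1}^n g(|x_i|).\tag{1}$$
Its subdifferential is $\partial J(x)=A^T(Ax-y)+\lambda\prod_i g'(|x_i|)\,\partial|x_i|$, and $x$ is *stationary* if $0\in\partial J(x)$.

> **Algorithm 1** (Lasso IRL1). Given $x(0)\in\mathbb R^n$, for $t=0,1,\dots$
>
> 1. $w_i(t)=g'(|x_i(t)|)$, $i=1,\dots,n$;
> 2. $x(t+1)\in\operatorname{argmin}_x\ \frac12\|y-Ax\|^2+\lambda\sum_i w_i(t)|x_i|$.

We write $A_i$ for a column of $A$, $A_S$ for the columns indexed by $S$, and $\mathbf 1$ for the all-ones vector.

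**Theorem 1.** *Let $d\ge1$, $k=6d+1$ and $S=\{1,\dots,k\}$. There is a symmetric integer matrix $B\in\mathbb R^{k,k}$, with zero diagonal, with the following property. Let $0<\delta<1/(16d)$ and $Q=I+\delta B$. Then $Q$ is positive definite. Let $A\in\mathbb R^{m,n}$ be any matrix such that*
$$A_S^TA_S=Q,\qquad |A_i^TA_SQ^{-1}\mathbf 1|<1\quad\text{for all } i\notin S.\tag{2}$$
*For every $\lambda>0$ and every continuum $K\subset\mathbb R^d$, there are an admissible $g$ and a vector $\tilde x$ supported in $S$ such that, with $y=A\tilde x$:*

1. *$J$ is coercive, and all its stationary points are global minimizers.*
2. *For every $x(0)$, each Lasso in Algorithm 1 has a unique solution, whose support is $S$. The iterates are bounded and numerically convergent, and $J(x(t))\to\min J$.*
3. *For $x(0)=0$ and for Lebesgue almost every $x(0)\in\mathbb R^n$, the iterates have the same set $\mathcal K$ of accumulation points. The projection on $d$ fixed coordinates maps $\mathcal K$ homeomorphically onto a translate of $K$.*

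We make three comments before the proof.

a) With $d=1$ and $K$ an interval, the algorithm fails to converge for a 7-sparse signal. With general $d$, a subset of Euclidean space is homeomorphic to the accumulation set of a bounded run if and only if it is a continuum.

b) The inequality in (2) is the irrepresentable condition, and (2) is compatible with $m\ll n$. Take any $\hat A$ with unit columns and small coherence $\mu$, e.g., a normalized Gaussian matrix. Replace $\hat A_S$ by $\hat A_S(\hat A_S^T\hat A_S)^{-1/2}Q^{1/2}$. The new matrix satisfies (2) and equals $\hat A\,(I+O(\mu+\delta))$, with constants depending only on $d$. Hence its restricted isometry constant of any given order can be made arbitrarily small.

c) In the proof, one coordinate $\rho$ acts as a clock and creeps to zero. It prescribes the slope of a secant of a convex curve, and the length of this secant vanishes with $\rho$. The slope determines the position $u$ of the secant, however short the secant is. A vanishing clock can therefore steer $u$ over distances that do not vanish.

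Below, $c$ and $C$ denote positive constants that may change from line to line. Replacing $(\tilde x,g)$ by $(s\tilde x,s^2g(\cdot/s))$, $s>0$, multiplies all runs by $s$. We may thus assume $K\subset[-1,1]^d$.

### 2.1 An energy made of biconvex terms

Let $\varphi$ be smooth, with $\varphi(0)=0$ and $\frac12\le\varphi'\le3$. The gap in Young's inequality is
$$Y_\varphi(a,b)=\int_0^a\varphi+\int_0^b\varphi^{-1}-ab=\int_a^{\varphi^{-1}(b)}\big(b-\varphi(\xi)\big)\,d\xi .$$
With $e=\varphi^{-1}(b)-a$, we have
$$\tfrac14e^2\le Y_\varphi\le\tfrac32e^2,\qquad \partial_aY_\varphi=\varphi(a)-b,\qquad \partial_bY_\varphi=e.$$
So $Y_\varphi$ enforces the nonlinear relation $b=\varphi(a)$, although it couples $a$ and $b$ only bilinearly. The same duality underlies the biconvex functional of [11], and it is used in [13] to encode activation functions.

**Staircases.** A *step on $[a,b]$* is a non-decreasing $C^\infty$ function equal to $0$ on $(-\infty,a]$ and to $1$ on $[b,\infty)$. For $j\ge1$, let $h_j=8^{-j}$ and $I_j=[h_j,4h_j]$, and let $H_j$ be a step on $[h_j/2,h_j]$. The *staircase* of a sequence $a_j\to0$ is
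$$f(\rho)=\sum_{j\ge1}(a_j-a_{j+1})H_j(|\rho|).$$
It equals $a_j$ for $|\rho|\in I_j$, and $H_ja_j+(1-H_j)a_{j+1}$ in the gap between $I_{j+1}$ and $I_j$. Fix a positive sequence $\bar a_j$ that decreases so fast that, whenever $|a_j|\le\bar a_j$, the series converges uniformly with all its derivatives and
$$|f|\le\tfrac12,\qquad |f'|\le\tfrac12,\qquad |f(\rho)|\le\exp(-\rho^{-6}).\tag{3}$$

Any two points of a continuum are joined by arbitrarily fine finite chains inside it. Hence there is a sequence $\gamma^j\in K$ with $\|\gamma^{j+1}-\gamma^j\|\to0$ whose accumulation set is $K$. Let
$$\sigma(u)=2u+\sqrt{1+u^2}-1,\qquad\text{so that}\quad 1<\sigma'<3,\quad\sigma''>0.$$
Let $\alpha$ be the staircase of $\bar a_j/3$. For $i=1,\dots,d$, let $\theta_i$ be the staircase of $\sigma'(\gamma^j_i)\,\bar a_j/3$. For $\rho\ne0$ we have $\alpha(\rho)>0$ and
$$\theta_i(\rho)=\alpha(\rho)\,\sigma'(\gamma_i(\rho)),$$
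where $\gamma(\rho)\in[-1,1]^d$ is continuous in $\rho\neq0$. It equals $\gamma^j$ for $|\rho|\in I_j$, and lies componentwise between $\gamma^{j+1}$ and $\gamma^j$ in the gap. In particular, $\operatorname{dist}(\gamma(\rho),K)\to0$ as $\rho\to0$. We set $\gamma(0)=0$.

Finally, define $\chi$ by $\chi(0)=\chi'(0)=0$ and $\chi''(u)=H(|u|)$, where $H$ is a step on $[2,3]$.

**Blocks.** A vector $z\in\mathbb R^k$ consists of the clock $\rho$ and of $d$ blocks $(u_i,v_i,p_i,q_i,r_i,s_i)$. When we work in one block, we drop the index $i$. Put $\varphi=\mathrm{id}+\alpha$ and $\psi=\mathrm{id}+\theta$, and define the residuals
$$\begin{aligned}
e_1&=\sigma^{-1}(v)-u,& e_3&=\varphi^{-1}(r)-\rho,& e_5&=p-u-(r-\rho),\\
e_2&=\sigma^{-1}(q)-p,& e_4&=\psi^{-1}(s)-\rho,& e_6&=q-v-(s-\rho).
\end{aligned}$$
The energy of the block is
$$E=Y_\sigma(u,v)+Y_\sigma(p,q)+Y_\varphi(\rho,r)+Y_\psi(\rho,s)+\tfrac12e_5^2+\tfrac12e_6^2+\chi(u).$$
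Thus $\frac14\|e\|^2\le E-\chi(u)\le\frac32\|e\|^2$. Let $P(z)$ be the sum of the $d$ block energies, and let $\nabla'$ be the gradient in all variables except $\rho$.

For $u\in\mathbb R^d$, let $\zeta(u)$ be the point with $\rho=r_i=s_i=0$, $p_i=u_i$ and $v_i=q_i=\sigma(u_i)$. The zeros of $P$ with $\rho=0$ form the set
$$Z=\{\zeta(u):\chi(u_i)=0\text{ for all }i\}.$$
It contains $\zeta(K)$ and lies in the interior of $X=[-10,10]^k$.

**Lemma 1.**

*(a) For each $\rho\neq0$, $P(\rho,\cdot)$ has exactly one zero. It depends continuously on $\rho$ and satisfies $\|u-\gamma(\rho)\|_\infty<\alpha(\rho)$.*

*(b) If $\nabla'P(z)=0$, then $P(z)=0$.*

*(c) On $X$, $P\le C(\|\nabla'P\|+\alpha(\rho))$.*

*(d) For each $j$ there is $\mu_j\in(0,1]$ such that $\|\nabla'P\|^2\ge\mu_jP$ on $X\cap\{|\rho|\in I_j\}$.*

*Proof.* It suffices to treat one block. We abbreviate $\alpha(\rho),\theta(\rho),\gamma(\rho)$ to $\alpha,\theta,\gamma$.

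(a) The equations $e=0$ express the other block variables through $u$ and $\rho$, and they leave the condition $\sigma(u+\alpha)-\sigma(u)=\alpha\sigma'(\gamma)$. Its left side has positive derivative in $u$. It is smaller than the right side at $u=\gamma-\alpha$ and larger at $u=\gamma$. At the solution, $\chi(u)=0$.

(c) Let $\kappa_1,\kappa_2\in(1,3)$ be the mean slopes of $\sigma$ between $p$ and $p+e_2$, and between $u+e_1$ and $p+e_2$. Let $\kappa_3,\kappa_4\in[\frac12,\frac32]$ be the mean slopes of $\varphi$ between $\rho$ and $\rho+e_3$, and of $\psi$ between $\rho$ and $\rho+e_4$. When two endpoints coincide, we take the derivative. Then
$$\begin{gathered}
\partial_vE=e_1-e_6,\quad \partial_qE=e_2+e_6,\quad \partial_rE=e_3-e_5,\quad \partial_sE=e_4-e_6,\\
\partial_pE=e_5-\kappa_1e_2,\qquad \partial_uE=\sigma(u)-\sigma(u+e_1)-e_5+\chi'(u).
\end{gathered}\tag{4}$$
The definitions of the residuals give
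$$p-u=e_5+\kappa_3e_3+\alpha,\qquad q-v=\kappa_2(p-u+e_2-e_1)=e_6+\kappa_4e_4+\theta.\tag{5}$$
By (4), up to errors $O(\|\nabla'E\|)$ we have $e_1=e_4=-e_2=e_6$ and $e_3=e_5=-\kappa_1e_6$. Substituting in (5), we obtain
$$\Lambda e_6=\alpha\,\big(\kappa_2-\sigma'(\gamma)\big)+O(\|\nabla'E\|),\qquad \Lambda=1+\kappa_4+\kappa_2\big(2+\kappa_1(1+\kappa_3)\big)\ge5.\tag{6}$$
Hence $\|e\|$ is $O(\|\nabla'E\|+\alpha)$, and so is $\chi'(u)$ by the last identity in (4). On $X$, $e$ is bounded and $\chi(u)\le10|\chi'(u)|$ by convexity. This proves (c).

(b) If $\nabla'E=0$, the relations above hold without error. In particular $|e_6|\le\frac15$, and (4) gives
$$\chi'(u)=\int_0^{e_6}\big[\sigma'(u+\xi)-\sigma'(p-e_6+\xi)\big]\,d\xi.\tag{7}$$

Suppose $e_6>0$. By (5), $q>v$, which means $p-e_6>u+e_6$. Then (7) is negative, so $u<-2$. Also $p-u\le\alpha\le\frac12$ by (5). Thus both $u+e_6$ and $p-e_6$ are smaller than $-1\le\gamma$. This gives $\kappa_2<\sigma'(\gamma)$, and (6) contradicts $e_6>0$.

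Suppose $e_6<0$. By (5), $p>u$. Then (7) is positive, so $u>2$. Both $u+e_6$ and $p-e_6$ exceed $1\ge\gamma$. This gives $\kappa_2>\sigma'(\gamma)$, and (6) contradicts $e_6<0$.

Therefore $e_6=0$. It follows that $e=0$ and $\chi'(u)=0$, hence $E=0$.

(d) At a zero with $\rho\ne0$, the Jacobian of $e$ in the six block variables is invertible. Indeed, a vector in its kernel has $dr=ds=0$, $dp=du$, and $\sigma'(p)\,du=dq=dv=\sigma'(u)\,du$. Since $p=u+\alpha\ne u$, this vector is zero. As $E\ge\frac14\|e\|^2$, the Hessian of $E$ in the block variables is positive definite there.

By local strong convexity and the continuity in (a), $\|\nabla'E\|^2\ge cE$ near each such zero. Near any other point, the same holds by (b). Compactness concludes the proof. $\square$

**The force on the clock.** By Lemma 1(a) and compactness, we can choose a decreasing sequence $0<\varepsilon_j\le\mu_jh_j^3$ such that
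$$z\in X,\quad|\rho|\ge h_j,\quad P(z)\le\varepsilon_j\quad\Longrightarrow\quad\|u-\gamma(\rho)\|_\infty\le\alpha(\rho)+1/j.\tag{8}$$
Let $\eta$ be the staircase of a decreasing sequence with
$$0<\eta_j\le\min\{\bar a_j,\ h_j^2\mu_j\varepsilon_{j+1}\},\tag{9}$$
and set
$$\beta(\rho)=\chi(\rho)+\int_0^{|\rho|}\eta,\qquad F_0=P+\beta(\rho).$$
The function $\beta$ is smooth, and $\beta'$ vanishes only at $0$. For $|\rho|\in I_j$, we have $|\beta'(\rho)|=\eta_j$ and $\beta(\rho)\le\varepsilon_{j+1}/2$.

At a critical point of $F_0$, Lemma 1(b) gives $P=0$. Then $\nabla P=0$, so $\beta'(\rho)=0$ and $\rho=0$. Thus the critical set and the zero set of $F_0$ both equal $Z$.

All terms of $F_0$ that involve two variables are bilinear, so
$$F_0(z)=\tfrac12z^TBz+\sum_{i=1}^kf_i(z_i),\qquad f_i(0)=f_i'(0)=0.$$
Here $B$ is the off-diagonal part of the Hessian of
$$\sum_{\text{blocks}}\Big(\tfrac12e_5^2+\tfrac12e_6^2-uv-pq-\rho r-\rho s\Big).$$
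This is the matrix of Theorem 1. Its absolute row sums are at most $8d$, and $|f_i''|\le5d+2$. For $\delta<1/(16d)$, therefore, $Q\succeq\frac12I$, $\|Q^{-1}\|_{\infty\to\infty}\le2$ and $\delta|f_i''|\le\frac12$.

**Saturation.** We have $F_0\ge c\|z\|^2-C$, because $\chi$ controls $u$ and $\rho$, and the residuals then control the other variables. Each $f_i'$ is a bounded perturbation of a function that is linear on each half-line, so $z^T\nabla F_0=2F_0+O(\|z\|)$. Hence there is $R_0\ge10$ such that $z^T\nabla F_0(z)>0$ whenever $\|z\|_\infty\ge R_0$.

Let $H$ be a step on $[2R_0,2R_0+1]$, and define the odd bounded function $\Psi$ by
$$\Psi'(\xi)=1-H(|\xi|)+\frac{H(|\xi|)}{1+\xi^2}.$$
Set
$$G_i(\xi)=\Psi\big(\xi-\delta f_i'(\xi)\big),\qquad F(z)=\frac1\delta\Big(\tfrac12z^TQz-\sum_i\int_0^{z_i}G_i\Big).$$
Each $G_i$ is bounded, and $0<G_i'\le\frac32$. We have $F=F_0$ for $\|z\|_\infty\le R_0$. Since $\Psi$ preserves signs and does not increase magnitudes, $F\ge F_0$ and $z^T\nabla F\ge z^T\nabla F_0$ everywhere.

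Consequently, $F$ is non-negative and coercive, its Hessian is bounded, and its critical set and zero set equal $Z$. Moreover, by Lemma 1(d), if $z\in X$, $|\rho|\in I_j$ and $V\ge\max\{F(z),\varepsilon_{j+1}\}$, then
$$\|\nabla F(z)\|^2+V-F(z)\ \ge\ \mu_j\big(V-\beta(\rho)\big)\ \ge\ \tfrac12\mu_jV.\tag{10}$$

### 2.2 Tracking the continuum

We first show that a descending sequence must follow $\gamma$ once its energy is small compared with its clock. The auxiliary values $V(t)$ will differ from $F(z(t))$ only in Section 3.

**Lemma 2.** *Let $c_0>0$. Suppose that, for all $t$, $V(t)\ge F(z(t))$ and*
$$V(t)-V(t+1)\ge c_0\Big(\|z(t+1)-z(t)\|^2+\|\nabla F(z(t))\|^2+V(t)-F(z(t))\Big).\tag{11}$$
*Then $V(t)\to0$ and $\operatorname{dist}(z(t),Z)\to0$. Moreover, there is $j_0$, depending only on $F$ and $c_0$, with the following property. If*
$$V(t_0)\le\varepsilon_j,\qquad|\rho(t_0)|\ge3h_j\tag{12}$$
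*for some $t_0$ and some $j\ge j_0$, then the accumulation set of $z(t)$ is $\zeta(K)$.*

*Proof.* The values $V(t)$ are non-increasing and non-negative. Thus $z(t)$ is bounded and the right side of (11) is summable. This gives the first claim, and in particular $\rho(t)\to0$.

Assume (12). For large $j$, all points after $t_0$ lie in $X$, and all steps have length at most $\sqrt{\varepsilon_j/c_0}\le h_j/4$. Let $t_2$ be the first time after $t_0$ with $|\rho|<2h_j$. Let $t_1$ be the last time before $t_2$ with $|\rho|\ge3h_j$. The steps taken at times $t_1<t<t_2$ start from points with $|\rho|\in I_j$, and their total length is at least $3h_j/4$.

Suppose that $V(t_2)>\varepsilon_{j+1}$. At those times, (10) and (11) give
$$V(t)-V(t+1)\ge c_0\|z(t+1)-z(t)\|\sqrt{\mu_jV(t)}.$$
Therefore
$$\sum_{t_1<t<t_2}\|z(t+1)-z(t)\|\le\frac{2}{c_0\sqrt{\mu_j}}\sum_{t_1<t<t_2}\Big(\sqrt{V(t)}-\sqrt{V(t+1)}\Big)\le\frac{2}{c_0}h_j^{3/2}.$$
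For large $j$ this is less than $3h_j/4$, a contradiction.

Hence $V(t_2)\le\varepsilon_{j+1}$. Also $|\rho(t_2)|\in I_j$, so (12) holds at time $t_2$ with index $j+1$, and $\gamma(\rho(t_2))=\gamma^j$. Between $t_0$ and $t_2$, the implication (8) applies.

By induction on $j$, $u(t)-\gamma(\rho(t))\to0$, the clock never vanishes after $t_0$, and $\gamma(\rho(t))$ visits all the subsequent points $\gamma^j$. So the accumulation set of $u(t)$ is $K$. Since $z(t)$ accumulates only on $Z$, its accumulation set is $\zeta(K)$. $\square$

Write $G(z)=(G_i(z_i))_i$, and consider the map
$$T(z)=Q^{-1}G(z)=z-\delta Q^{-1}\nabla F(z).$$
Since $\nabla^2F\preceq Q/\delta$, we have $F(z)-F(Tz)\ge\frac\delta2\nabla F(z)^TQ^{-1}\nabla F(z)$. Every orbit of $T$ therefore satisfies (11), with $V(t)=F(z(t))$ and a common $c_0$.

**Lemma 3.** *There is a null set $\mathcal N\subset\mathbb R^k$ such that every orbit of $T$ starting outside $\mathcal N$ has accumulation set $\zeta(K)$. The same holds for almost every solution of $\dot z=T(z)-z$.*

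*Proof.* Let $\nu$ be the vector with entries $1$ at the coordinates $\rho,r_i,s_i$ and $0$ elsewhere. Translation along $\nu$ preserves $e_5$ and $e_6$. By the definition of $B$, the vector $Q\nu$ is then supported on the same coordinates as $\nu$. Hence
$$L(z)=\frac{\nu^TQz}{\nu^TQ\nu}$$
is a linear combination of $\rho,r_i,s_i$ with coefficients summing to one. The increment $L(Tz)-L(z)$ is a constant multiple of $\nu^T\nabla F(z)$. On $X$,
$$\nu^T\nabla F=\beta'(\rho)+\sum_{\text{blocks}}\big[\alpha(\rho)-\alpha(\rho+e_3)+\theta(\rho)-\theta(\rho+e_4)\big].\tag{13}$$

Fix an orbit, and write $F_t=F(z(t))$ and $L_t=L(z(t))$. Both tend to zero. For large $t$, the residuals are $O(\sqrt{F_t})$, and $r-\rho$ and $s-\rho$ are $O(\rho^2+\sqrt{F_t})$. So $L_t-\rho=O(\rho^2+\sqrt{F_t})$. It follows that all the arguments in (13) satisfy
$$\rho,\ \ \rho+e_3,\ \ \rho+e_4\ =\ L_t+O\big(L_t^2+\sqrt{F_t}\big).\tag{14}$$
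We distinguish two cases.

*Case 1: $F_t<|L_t|^3$ for infinitely many $t$.* Take such a time $t_0$, and take $j$ with $3h_j\le|L_{t_0}|<24h_j$. Both $t_0$ and $j$ can be arbitrarily large. After $t_0$, the steps and $\sqrt{F_t}$ are $O(h_j^{3/2})$.

As $L_t\to0$, there is a run of consecutive times with $|L_t|\in[2h_j,3h_j]$ whose steps move $L$ by at least $h_j/2$ in total. By (14), at these times all the arguments in (13) have magnitude in $I_j$. There $\alpha$ and $\theta$ are constant, so $|L_{t+1}-L_t|\le C\eta_j$. The run thus contains at least $h_j/(2C\eta_j)$ times.

If $F_t>\varepsilon_{j+1}$ throughout the run, then by (9), (10) and (11) the energy decreases by at least
$$\frac{h_j}{2C\eta_j}\cdot\frac{c_0\mu_j\varepsilon_{j+1}}2\ \ge\ \frac{c_0}{4Ch_j}.$$
This is impossible for large $j$. So at some time $F_t\le\varepsilon_{j+1}$ and $|\rho(t)|\ge h_j\ge3h_{j+1}$. By Lemma 2, the accumulation set is $\zeta(K)$.

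*Case 2: $F_t\ge|L_t|^3$ for all large $t$.* By (14), all the arguments in (13) are $O(F_t^{1/3})$. Lemma 1(c) and (3) give
$$F_t\le C\|\nabla F(z(t))\|+C\rho(t)^4\le C\|\nabla F(z(t))\|+CF_t^{4/3}.$$
Thus $F_t\le C\|\nabla F(z(t))\|$ for large $t$. By (11), $F_{t+1}\le F_t-cF_t^2$, so $F_t=O(1/t)$.

The arguments in (13) are then $O(t^{-1/3})$, and (3) gives $|L_{t+1}-L_t|\le C\exp(-ct^2)$. Summing from $t$ to infinity,
$$|L_t|\le\exp(-t^{3/2})\quad\text{for all large }t.\tag{15}$$

We show that (15) holds only for a null set of starting points. Let $W$ be a sublevel set of $F$. It is compact, and $T(W)\subset W$. The map $T$ is injective, and its Jacobian determinant is at least some $\kappa>0$ on $W$. By a change of variables,
$$\operatorname{vol}\big\{z\in W:\ |L(T^tz)|\le\exp(-t^{3/2})\big\}\le C\kappa^{-t}\exp(-t^{3/2}).$$
The right side is summable. The Borel–Cantelli lemma, applied to countably many sets $W$ covering $\mathbb R^k$, proves the claim for $T$.

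For the flow, sample at integer times. The Hessian of $F$ is bounded, so by Gronwall's inequality $\|\nabla F\|$ changes by at most a constant factor in unit time. This gives (11), and it bounds the displacement during $[t,t+1]$ by $C\sqrt{F_t}$. Hence (14) holds throughout $[t,t+1]$. The increment of $L$ is a constant multiple of the integral of (13), and the time-one map is a diffeomorphism. The two cases now apply unchanged. $\square$

### 2.3 From the energy to the Lasso

It remains to realize the $k$ functions $G_i$ with one penalty. We do so by keeping different coordinates at different magnitudes.

*Proof of Theorem 1.* Let $G_0=\Psi$, $\Gamma=\sup\Psi$ and $o_0=0$. The conditions $o_{i-1}-o_i>2\Gamma$, $i=1,\dots,k$, define a non-empty open set of vectors $o\in\mathbb R^k$. Choose one with $Q^{-1}o\notin\mathcal N$. Put
$$D=|o_k|+\Gamma,\qquad R=2D+1,\qquad \bar x_i=3iR,\qquad \bar x=(\bar x_1,\dots,\bar x_k),$$
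and let $\Omega>D$ be a large constant.

The functions $\xi\mapsto\Omega+o_i-G_i(\xi-\bar x_i)$, $i=0,\dots,k$, have negative derivatives, and each lies above the next. Pass from the $i$-th to the next by a convex combination whose coefficient is a step on $[\bar x_i+R,\bar x_i+2R]$. The resulting function on $\mathbb R$ has a bounded, negative derivative. Call it $\lambda g'$, and set $g(0)=0$. Then $g$ is admissible, $\lambda g'(0)=\Omega$, $\Omega-D\le\lambda g'\le\Omega+\Gamma$, and
$$\lambda g'(\bar x_i+\xi)=\Omega+o_i-G_i(\xi)\qquad\text{for }|\xi|\le R.\tag{16}$$
Let $\tilde x_S=\bar x+Q^{-1}(\Omega\mathbf 1+o)$, and let $\tilde x$ vanish outside $S$.

Let $w$ be the weight vector of an arbitrary point of $\mathbb R^n$. Consider
$$x=(\bar x+z,\,0),\qquad z=Q^{-1}(\Omega\mathbf 1+o-\lambda w_S).\tag{17}$$
We have $\|z\|_\infty\le2D<R$, so $x_S>0$. Moreover $A_S^T(y-Ax)=\lambda w_S$. For $i\notin S$ and $\Omega$ large, independently of $w$, condition (2) gives
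$$|A_i^T(y-Ax)|=|A_i^TA_SQ^{-1}\lambda w_S|\le\Omega\,|A_i^TA_SQ^{-1}\mathbf 1|+CD<\Omega-D\le\lambda w_i.\tag{18}$$
These are the optimality conditions of the weighted Lasso. Since (18) is strict and $A_S$ is injective, (17) is its unique solution.

Hence $x(t)=(\bar x+z(t),0)$ for $t\ge1$, and by (16), $z(t+1)=T(z(t))$. Comparing gradients, (16) also gives
$$J(\bar x+z,0)=\delta F(z)+\text{const}\qquad\text{for }\|z\|_\infty\le R.$$

A stationary point of $J$ solves the Lasso with its own weights. It is therefore of the form $(\bar x+z,0)$ with $T(z)=z$, i.e., with $z\in Z$. So $J$ is constant on its stationary set. As $g'$ is bounded below by a positive number, $J$ is coercive and has a minimizer. This proves claim 1. Claim 2 follows from (17), (11) and Lemma 2.

For $x(0)=0$ we have $z(1)=Q^{-1}o\notin\mathcal N$. Since $g''<0$, the map $x(0)\mapsto z(1)$ is a submersion on each open orthant, so the preimage of $\mathcal N$ is null. Lemma 3 gives claim 3, with $\mathcal K=(\bar x+\zeta(K))\times\{0\}$ and the projection on the coordinates $u_1,\dots,u_d$. $\square$

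### 2.4 The regularity needed for convergence

Following [3], for $a,b>0$ we call $x(t)$ an *$(a,b)$-descent sequence* if, with $\Delta(t)=x(t+1)-x(t)$,
$$J(x(t))-J(x(t+1))\ge a\|\Delta(t)\|^2,\qquad \operatorname{dist}\big(0,\partial J(x(t+1))\big)\le b\|\Delta(t)\|.\tag{19}$$

**Lemma 4.** *For any $A$, $y$, $\lambda$ and admissible $g$, a bounded run of Algorithm 1 satisfies (19) for some $a,b>0$ and all large $t$.*

*Proof.* The optimality of $x(t+1)$ and the strong concavity of $g$ on bounded intervals give
$$J(x(t))-J(x(t+1))\ge\tfrac12\|A\Delta(t)\|^2+c\sum_i\big(|x_i(t+1)|-|x_i(t)|\big)^2.\tag{20}$$
Hence $A\Delta(t)\to0$. If $x_i(t)x_i(t+1)<0$ with $t\ge1$, the optimality conditions give $|A_i^TA\Delta(t)|=\lambda(w_i(t-1)+w_i(t))$, which is bounded away from zero. So this happens finitely often, and afterwards the sum in (20) equals $\|\Delta(t)\|^2$.

The optimality conditions also show that $\partial J(x(t+1))$ has an element of norm at most $\lambda\|w(t+1)-w(t)\|\le C\|\Delta(t)\|$. $\square$

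Let $M=(M_l)_{l\ge0}$ be non-decreasing and log-convex, with $M_0=1$. The Denjoy–Carleman class $\mathcal C^M$ consists of the smooth functions that satisfy bounds $|f^{(l)}|\le C^{l+1}\,l!\,M_l$ on each compact subset of their open domain. The class is *quasianalytic* if
$$\sum_{l\ge1}\frac{M_{l-1}}{l\,M_l}=\infty.$$
Analytic functions correspond to $M_l=1$. The Gevrey classes $M_l=(l!)^s$, $s>0$, are not quasianalytic.

**Theorem 2.** *If $\mathcal C^M$ is quasianalytic, then every bounded run of Algorithm 1 with an admissible $g\in\mathcal C^M$ converges, for all $A$, $y$, $\lambda$. If $\mathcal C^M$ is not quasianalytic, then the penalty in Theorem 1 can be chosen in $\mathcal C^M$.*

*Proof.* The first claim follows from Lemma 4 and three known results:

- The restrictions to compact boxes of the functions of a quasianalytic class $\mathcal C^M$ generate an o-minimal structure [19]. Thus $J$ is definable on each box.
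- Definable lower semicontinuous functions have the KL property [5].
- A bounded sequence that satisfies (19) for a continuous KL function converges [3, Theorem 2.9].

For the second claim, we use [14, Theorem 1.3.5]. If $b_0\ge b_1\ge\dots>0$ is summable, there is a smooth probability density supported in $[0,\sum_lb_l]$ whose $l$-th derivative is bounded by $2^l/(b_0\cdots b_l)$. Take $b_0=\epsilon$ and $b_l=\min\{\epsilon,\,2M_{l-1}/(lM_l)\}$. The support shrinks to a point as $\epsilon\to0$, and the derivatives are bounded by $C_\epsilon\,l!\,M_l$. By integration, every interval carries a step for which the norm
$$\|f\|_M=\sup_l\frac{\sup|f^{(l)}|}{l!\,M_l}$$
is finite.

Use such steps throughout the construction, and require also $\sum_j\bar a_j\|H_j\|_M<\infty$. Then $\alpha$, $\theta_i$ and $\beta'$ belong to $\mathcal C^M$. This class contains the analytic functions. It is closed under sums, products, primitives, composition, and inversion of functions with non-vanishing derivative (see [4, Section 4]). The construction of $g$ uses only these operations. $\square$

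## 3 The IST variant and other descent methods

In [11], the inner Lasso is also replaced by a single soft thresholding step. We write this variant with threshold $\tau\lambda w$, which only rescales $\lambda$.

> **Algorithm 2** (Lasso IRL1 IST). Given $x(0)\in\mathbb R^n$ and $0<\tau<\|A\|^{-2}$, for $t=0,1,\dots$
>
> 1. $w_i(t)=g'(|x_i(t)|)$, $i=1,\dots,n$;
> 2. $x(t+1)=\mathbb S_{\tau\lambda w(t)}\big[x(t)+\tau A^T(y-Ax(t))\big]$.

When $g''$ is bounded, as in our construction, Algorithm 2 satisfies (19) with
$$a=\tfrac12(\tau^{-1}-\|A\|^2),\qquad b=\tau^{-1}+\|A\|^2+\lambda\sup|g''|.$$
So does the proximal gradient method. By (20), Algorithm 1 also satisfies (19) with constants independent of the run when $A$ is injective. The next result therefore applies to all these methods.

**Proposition 1.**

*(i) In the problem of Theorem 1, for all $a,b>0$ there is a non-empty open set $U\subset\mathbb R^n$ such that every $(a,b)$-descent sequence starting in $U$ has accumulation set $\mathcal K$.*

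*(ii) There is a problem (1), with $A\in\mathbb R^{9,9}$ invertible, $g$ admissible and $g''$ bounded, with the following property. For all $a,b>0$ there is a non-empty open set $U$ such that, along every $(a,b)$-descent sequence starting in $U$, each of $x_8(t)$ and $x_9(t)$ is zero infinitely often and has upper limit $1$. In particular, the support never settles.*

*Proof.* Write $x=(\bar x+z,\xi)$. In both cases we will verify that $J$ is coercive and that, near its minimizers,
$$V:=\frac{J-\min J}{\delta}=F(z)+N(z,\xi),\qquad N\ge0,\qquad N+\|\nabla_zN\|^2\le C\operatorname{dist}(0,\partial_\xi J)^2.\tag{21}$$
Moreover, $N(z,\cdot)$ will vanish at a point $\xi^\star(z)$ that is continuous in $z$.

Assume this for the moment. Take $U=\{V<\varepsilon_j,\ |\rho|>3h_j\}$ with $j$ large. This set is not empty: take the zero $z$ of $P$ with $\rho=4h_j$, and $\xi=\xi^\star(z)$. A descent sequence starting in $U$ has $V<\varepsilon_j$ at all times, so it remains where (21) holds.

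By (19) and (21), at time $t+1$ we have $N=O(\|\Delta(t)\|^2)$ and $\nabla F=O(\|\Delta(t)\|)$. Since $\nabla F$ is Lipschitz, also $\nabla F(z(t))=O(\|\Delta(t)\|)$ and $F(z(t+1))-F(z(t))=O(\|\Delta(t)\|^2)$. Therefore
$$V(t)-F(z(t))=V(t)-V(t+1)+O(\|\Delta(t)\|^2).$$
With the first inequality of (19), this gives (11), with $c_0$ independent of $j$ and of the sequence. By Lemma 2, the accumulation set of $z(t)$ is $\zeta(K)$, and $x(t)$ approaches the set of minimizers.

(i) Let $\delta N=J(\bar x+z,\xi)-J(\bar x+z,0)$ and $\xi^\star=0$. The strict inequality (18) holds on the compact set of minimizers. Near that set, it gives $N\ge0$, and $\operatorname{dist}(0,\partial_\xi J)\ge c$ whenever $\xi\ne0$. For $\xi=0$, both $N$ and $\nabla_zN$ vanish. This proves (21), and hence (i).

(ii) Let $J_7$ and $g$ be given by Theorem 1 for $n=7$, $d=1$ and $K=[-1,1]$. Put $\omega(s)=\lambda g(|s|)-\Omega s+\frac12s^2$, and define
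$$J=J_7(\bar x+z)+\delta N,\qquad N=\tfrac12(u-\xi_1+\xi_2)^2+\xi_1\xi_2+\frac{\omega(\xi_1)+\omega(\xi_2)}{\delta}.$$
The function $J-\lambda\sum_{i\le9}g(|x_i|)$ is quadratic, with Hessian at least $\frac12I$. Up to a constant, $J$ therefore has the form (1) with $A$ invertible, and it is coercive.

On $\mathbb R_+$ we have $\lambda g'(s)\ge\Omega-\min\{s,D\}$, with equality on $[0,10]$. Hence:

- $\omega=0$ on $[0,10]$;
- $\omega(s)\ge\max\{0,\frac12s^2-Ds\}$ for $s\ge0$;
- $\omega(s)\ge\Omega|s|+\frac12s^2$ for $s<0$.

If $\xi_1>0>\xi_2$, then $\omega(\xi_1)+\omega(\xi_2)>\delta\xi_1|\xi_2|$. This is clear when $\delta\xi_1\le\Omega$. Otherwise $\xi_1>16D$, and it follows from $\omega(\xi_1)\ge\frac14\xi_1^2$ and $\omega(\xi_2)\ge\frac12\xi_2^2$. The case $\xi_2>0>\xi_1$ is symmetric.

So $N\ge0$ everywhere. For $|u|\le10$, it vanishes exactly at $\xi^\star=(\max\{u,0\},\max\{-u,0\})$. For $\|\xi\|_\infty\le10$,
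$$N=\tfrac12(u^2+\xi_1^2+\xi_2^2)-u(\xi_1-\xi_2)+\frac\Omega\delta\sum_{i=1,2}(|\xi_i|-\xi_i).$$
This is strongly convex in $\xi$, and $\partial_uN=u-\xi_1+\xi_2$ vanishes at $\xi^\star$. Thus (21) holds.

It follows that $u(t)$ has accumulation set $[-1,1]$ and $\xi(t)-\xi^\star(z(t))\to0$. So $\limsup\xi_1(t)=1$. When $u\le-\frac12$ and $\xi_1\ne0$, we have $|\partial_{\xi_1}N|\ge\frac12$, which (19) excludes for large $t$. Hence $\xi_1(t)=0$ infinitely often. The argument for $\xi_2$ is the same. $\square$

### 3.1 Perturbations of the common penalties

The log and power penalties are analytic, so their bounded runs converge by Theorem 2. The next result shows a difference between them and MCP under perturbation. As in [11], MCP is $g_0(s)=\vartheta s-\frac12s^2$, with the variables restricted to $[-\vartheta,\vartheta]$.

**Proposition 2.**

*(i) Let $\lambda=1$ and $\vartheta>0$. There is a smooth $f$, compactly supported in $(0,\vartheta)$, with the following property. For all small $\delta>0$, Algorithm 1 with $g=g_0+\delta f$, $A=(I+\delta B)^{1/2}\in\mathbb R^{7,7}$ and a suitable $y$ accumulates on a non-trivial arc of local minimizers, for almost every $x(0)$ in a non-empty open set.*

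*(ii) Let $g$ be admissible, with $g''''<0$ on $(0,\infty)$. For any $A$, $y$, $\lambda$, a bounded run of Algorithm 1 that has a local minimizer among its accumulation points converges.*

The hypothesis of (ii) holds for the log and power penalties, normalized by $g(0)=0$. It persists when a small multiple of a smooth function compactly supported in $(0,\infty)$ is added.

*Proof.* (i) By scaling, assume $\vartheta=240$. Take $d=1$, $K=[-1,1]$ and $\bar x_i=30i$. The functions $f_i$ of Section 2.1 do not depend on $\delta$. Choose $f$ with $f(\bar x_i+s)=f_i(s)$ for $|s|\le10$, and let
$$y=A\big(\bar x+Q^{-1}(\vartheta\mathbf 1-\bar x)\big).$$
For $z\in X$, the weights at $\bar x+z$ are $\vartheta\mathbf 1-\bar x-G(z)$, and $J(\bar x+z)=\delta F(z)+\text{const}$. For small $\epsilon>0$, the open set $\{F<\epsilon\}$ lies in $X$ and is invariant under $T$. On it, the Lasso solution is $\bar x+T(z)$. Lemma 3 gives the claim.

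(ii) Suppose that $x\ne x'$ are local minimizers with the same sign pattern. Let $\phi(s)=J(x+s(x'-x))$. Then $\phi'(0)=\phi'(1)=0$ and $\phi''(0),\phi''(1)\ge0$. Since $\phi''''<0$, we get $\phi''>0$ on $(0,1)$, a contradiction. So $J$ has finitely many local minimizers.

By Lemma 4, the accumulation set is connected and $J$ is constant on it. Accumulation points close to one that is a local minimizer are then local minimizers too. That point is thus isolated in the accumulation set, which must reduce to it. $\square$

### 3.2 Symmetric neural networks

Forti and Tesi [10] proved convergence for networks that have a Lyapunov function and analytic nonlinearities, even when the equilibria are not isolated. Our construction shows that smoothness cannot replace analyticity.

**Proposition 3.** *There are a symmetric positive definite $W\in\mathbb R^{7,7}$, an input $\iota\in\mathbb R^7$, and a bounded $C^\infty$ activation $\phi:\mathbb R\to\mathbb R$ with $\phi'>0$, such that almost every trajectory of each of the networks*
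$$\dot x=-x+W\phi(x)+\iota,\qquad\qquad x(t+1)=W\phi(x(t))+\iota$$
*is bounded and does not converge. Here $\phi$ acts componentwise.*

*Proof.* Use Section 2.3 with $n=7$, $d=1$ and $K=[-1,1]$. Set $W=Q^{-1}$, $\iota=\tilde x$ and $\phi=-\lambda g'$, which was defined on all of $\mathbb R$. For every $x$,
$$\|W\phi(x)+\iota-\bar x\|_\infty\le2D=R-1.$$
So $z=x-\bar x$ enters the cube $\|z\|_\infty<R$ in finite time and stays there. In the cube, by (16), the networks read $\dot z=T(z)-z$ and $z(t+1)=T(z(t))$. Both time-one maps are local diffeomorphisms, so preimages of null sets are null. Lemma 3 concludes the proof. $\square$

## 4 Conclusions

We have shown that numerical convergence of Lasso $\ell_1$ reweighting cannot be upgraded to sequence convergence for general smooth, strictly concave penalties. Any continuum can be the accumulation set for almost every initialization, even with an excellent sensing matrix and no spurious stationary points. Other descent methods fail on the same problems, and on a related problem the support itself oscillates. Among Denjoy–Carleman classes, quasianalyticity is exactly the condition that excludes non-convergence.

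Our instances are specially tuned, and the motion along the accumulation set is extremely slow. They identify the assumptions that a convergence theorem needs, and they make no claim about randomly drawn data. We have not determined the smallest sparsity level at which convergence can fail.
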